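# CRITICAL HÖLDER EXPONENTS FOR THE PROJECTED KIEFER–WOLFOWITZ PROCEDURE ON A PLANE CURVE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION and ABSTRACT

The Kiefer–Wolfowitz procedure [1] minimizes a function $H$ from noisy observations of its values. When the parameter must lie in a set $M$, each iterate is replaced by a closest point of $M$ [2,3]. This gives

$$X_{n+1}=\pi_M\big(X_n+a_nh_n(X_n)+\sigma_n\psi_n\big),\qquad \sigma_n=a_n/c_n, \tag{1.1}$$

where $c_n\to0$ is the difference interval and $-h_n$ approximates the gradient $H_x$. The noise step $\sigma_n$ is thus much larger than the mean step $a_n$.

Kushner [3, Theorem 2] treats projection algorithms with unbounded noise and $C^1$ constraints, and remarks that the theorem extends to equality constraints. His proof leaves the projection error unaveraged. Later work on manifolds [4,5], and on random walks defined by projection [6], assumes at least two derivatives. Nonsmooth sets are allowed in [7], but with noise steps of order $a_n$. The nonconvergence examples of [8,9] rely on nonsmooth objectives. On a $C^{1,\alpha}$ curve, projection onto the curve and onto its tangent differ by $O(\sigma_n^{1+\alpha})$. If we know only that $\sum\sigma_n^2<\infty$, this estimate calls for $\alpha=1$.

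We find exactly how much Hölder smoothness is needed when $M$ is a closed plane curve, the noise is centered and i.i.d. with a Schwartz density, and $\sigma_n$ is nonincreasing and square summable. Convergence to the Kuhn–Tucker set is guaranteed, over all such gains and all $C^{1,\alpha}$ curves, if and only if $\alpha\ge\alpha_*$. The critical exponent depends only on the following classification of the noise. The last column is explained below.

| Type | Noise density | $\alpha_*$ | $\kappa$ |
|---|---|---|---|
| I | not even | $1/2$ | $2\alpha$ |
| II | even, not rotation invariant | $1/3$ | $3\alpha$ |
| III | rotation invariant, not Gaussian | $2-\sqrt3$ | $\alpha+2\alpha/(1-\alpha)$ |
| IV | rotation invariant Gaussian | $1/4$ | $4\alpha$ |

For $\alpha\le\alpha_*$, the averaged projection error is $O(\sigma_n^{1+\kappa})$ per step, and $\kappa=1$ at $\alpha=\alpha_*$. For every admissible noise law and every $\alpha<\alpha_*$, we construct curves on which the exponent $1+\kappa$ is attained along a sequence of scales.

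For example, take $a_n=1/n$, $c_n=n^{-1/3}$ and standard Gaussian noise. The procedure converges to the Kuhn–Tucker set if $\alpha>1/8$. If $\alpha<1/8$, there are curves around which it travels forever, even when $H$ is linear. In particular, the extension to equality constraints in [3] fails under the hypotheses given there.

We use perturbed test functions, as in [3], but apply them to the inverse maps of the recursion. These form a dual process in the sense of Siegmund [10]. Transport by unbiased noise in an asymmetric periodic medium is the familiar ratchet effect [11], and the use of successively finer corrugations goes back to Nash [12].

Section 2 states the results. Section 3 introduces the dual process, Section 4 averages its drift, and Section 5 constructs the examples.

## 2. w.p.1 CONVERGENCE AND NONCONVERGENCE FOR (1.1)

**Assumptions.** The letter $K$ denotes constants, which need not agree from line to line. The initial point $X_1\in M$ is arbitrary.

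**A1.** *$M\subset R^2$ is a simple closed curve with periodic arclength parametrization $x(s)$ and tangent $T=(\cos\theta,\sin\theta)$. The angle $\theta(\cdot)$ is locally Hölder continuous with exponent $\alpha\in(0,1]$.*

**A2.** *The $\psi_n$ are i.i.d. with mean zero. Their density $p$ is a Schwartz function: it is smooth, and it and all its derivatives decrease faster than any power.*

**A3.** *The functions $h_n:M\to R^2$ are uniformly Lipschitz and converge uniformly to $\bar h$.*

**A4.** *$a_n,c_n>0$, $\sum a_n=\infty$ and $c_n\to0$. The sequence $\sigma_n=a_n/c_n$ is nonincreasing, and $\sum\sigma_n^2<\infty$.*

The closest point in (1.1) is unique w.p.1, and $\sigma_n\psi_n\to0$ w.p.1. Write $X_n=x(S_n)$, with $|S_{n+1}-S_n|$ as small as possible. Put

$$\beta(s)=\bar h(x(s))\cdot T(s),\qquad KT=\{x(s):\beta(s)=0\}.$$

The projected ODE is $\dot s=\beta(s)$.

**Theorem 1.** *Assume (A1)–(A4). Suppose either that $\alpha\ge\alpha_*$, or that $\alpha<\alpha_*$ and $\sigma_n^{1+\kappa}$ is summable or is $o(a_n)$. Then w.p.1, for each $t<\infty$,*

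$$\lim_{n\to\infty}\ \sup\Big\{\Big|S_m-S_n-\sum_{i=n}^{m-1}a_i\beta(S_i)\Big| : m\ge n,\ \sum_{i=n}^{m-1}a_i\le t\Big\}=0. \tag{2.1}$$

*If $\bar h=-H_x$ for a $C^1$ function $H$, then $X_n\to KT$ w.p.1.*

**Theorem 2.** *Let $p$ be any density satisfying (A2), and let $0<\alpha<\alpha_*$. There are a curve satisfying (A1) and a linear function $H$ with the following property. If $h_n=-H_x$, $a_n=n^{-a}$, $c_n=n^{-c}$ and*

$$a\le1,\qquad a-c>\tfrac12,\qquad (a-c)(1+\kappa)<a, \tag{2.2}$$

*then $\limsup_n\operatorname{dist}(X_n,KT)>0$ w.p.1.*

*For Types III and IV, with these gains and any $h_n$ satisfying (A3), w.p.1 every point of $M$ is a limit point of $\{X_n\}$.*

**Remarks.** If $\alpha<\alpha_*$, then $\kappa<1$, so (2.2) can be met. It implies (A4). If its last inequality is strictly reversed and $c>0$, Theorem 1 applies. The case of equality there is not decided here, nor are the exponents for surfaces of higher dimension.

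To compare with [3], take $h(x,\xi)=-H_x+\xi$ and $\xi_n=\psi_n/c_n$. The sums of conditional expectations in conditions (A3) and (A9) of that paper vanish. The moment requirements in its (A1) and (A9) follow from $\sum\sigma_n^2<\infty$. Our curves are $C^1$ radial graphs over a circle, so each is the zero set of a $C^1$ function whose gradient does not vanish on it. Thus it is the remark on equality constraints that is contradicted. The examples do not concern sets with interior.

## 3. THE PROJECTION AND THE BACKWARD PROCESS

By lowering $\alpha$ if necessary, we assume from now on that $\alpha\le\alpha_*\le1/2$.

**Localization and units.** Cover $M$ by the interiors of finitely many arcs on each of which $\theta$ varies by at most $1/10$. Fix one arc, and continue $\theta(s)$ and $h_n(x(s))$ by constants beyond its ends. This produces an infinite curve. For large $n$, w.p.1, steps taken from a fixed interior subarc are the same on this curve as on $M$.

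To study a step with noise level $\sigma$, dilate the infinite curve by $1/\sigma$, keeping the notation $x,T,\theta$. We use these units unless the contrary is stated. Put

$$\epsilon=\sigma^\alpha,\qquad \delta=\epsilon^{1/(1-\alpha)}.$$

For the four types, $\sigma^\kappa$ equals $\epsilon^2,\epsilon^3,\epsilon\delta^2,\epsilon^4$, respectively. For $s<t$ and all $v$,

$$|\theta(s)-\theta(t)|\le K\epsilon|s-t|^\alpha,\qquad \tfrac12(t-s)\le T(v)\cdot(x(t)-x(s))\le t-s. \tag{3.1}$$

Estimates are uniform in the base point and in small $\sigma$. In local expansions, we suppress polynomial factors in the distance from the base point when they are integrated against rapidly decreasing kernels.

**The closest point.** Let $x(\tau(z))$ be a closest point to $z$, and put $d(z)=1+|z-x(\tau(z))|$. Adding two minimality inequalities gives

$$\big(x(\tau(z'))-x(\tau(z))\big)\cdot(z'-z)\ge0.$$

Hence $\tau$ is nondecreasing in every direction within $\pi/4$ of $T(0)$.

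The derivative of $\frac12|x(t)-z|^2$ is $u_z(t)=T(t)\cdot(x(t)-z)$. It may change sign many times. To record this, define

$$e(z,t)=1_{\{\tau(z)>t\}}-1_{\{u_z(t)<0\}},\qquad \Omega(z)=\int e(z,t)u_z(t)\,dt\ge0 .$$

With $\tau=\tau(z)$,

$$u_z(t)=T(t)\cdot(x(t)-x(\tau))+(T(t)-T(\tau))\cdot(x(\tau)-z).$$

If $e(z,t)\ne0$, the second term is at least as large as the first in absolute value. Then $|t-\tau|\le K\epsilon|t-\tau|^\alpha d$ by (3.1), and so

$$e(z,t)\neq0\ \Longrightarrow\ |t-\tau(z)|+|u_z(t)|\le K\delta\, d(z)^2. \tag{3.2}$$

For fixed $t$, the set of such $z$ with $d(z)\le R$ lies in a rectangle of area $K\delta R^4$. Consequently

$$\int|e|\,dt\le K\delta d^2,\qquad \int|e|\,d^{-5}dz\le K\delta,\qquad \Omega\le K\delta^2d^4. \tag{3.3}$$

If $u_z<0$ to the left of $t_-$ and $u_z>0$ to the right of $t_+$, then

$$\Omega(z)=\min_t\int_{t_-}^tu_z-\int_{t_-}^{t_+}\min(u_z,0). \tag{3.4}$$

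Thus $\Omega$ is locally Lipschitz, and for almost every $z$,

$$\nabla\Omega(z)=-\int e(z,t)T(t)\,dt. \tag{3.5}$$

Fix a large constant $K_0$. Say that a vector field $A(z,t)$ has *size $\eta$ at $v$* if, for every $N$,

$$|A|+|\nabla_{z,t}A|\le K_N\eta\,(1+|z-x(v)|)^{-N}\quad\text{whenever } |t-\tau(z)|\le K_0d(z)^2.$$

Define

$$\mathcal I[A]=\iint e(z,t)\,T(t)\cdot A(z,t)\,dt\,dz.$$

**Lemma 1.** *If $A$ has size $\eta$ at some $v$, then $\mathcal I[A]=O(\delta^2\eta)$.*

**Proof.** By (3.2) and (3.3), replacing $A(z,t)$ by $A(z,\tau(z))$ costs $O(\delta^2\eta)$. By (3.5), what remains is $-\int\nabla\Omega(z)\cdot A(z,\tau(z))\,dz$.

Use coordinate axes at angles $\pm\pi/4$ to $T(0)$. Along a unit coordinate segment at $z$, the function $\tau$ is monotone and increases by at most $Kd(z)$. Hence $A(z,\tau(z))$ has variation at most $K_N\eta(1+|z-x(v)|)^{-N}$ on that segment, for every $N$. Integrate by parts along coordinate lines, in the Stieltjes sense, and use the bound on $\Omega$ in (3.3). Q.E.D.

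**The backward step.** The random map $\Phi(s)=\tau(x(s)+\psi)$ is nondecreasing. Let $P$ be the transition operator of its inverse, $t\mapsto\sup\{s:\Phi(s)\le t\}$.

Let $p_\theta$ be the density of $\psi\cdot(\cos\theta,\sin\theta)$, and put

$$q_\theta(u)=\int_u^\infty p_\theta-1_{\{u<0\}}.$$

Then $\int q_\theta=0$. The distribution function of the inverse at $s$ is $\Pr\{\Phi(s)>t\}=\Psi_t(x(s))$, where

$$\Psi_t(y)=\int_{T(t)\cdot(x(t)-y)}^\infty p_{\theta(t)}(u)\,du+\int e(z,t)p(z-y)\,dz. \tag{3.6}$$

For $|y-x(s)|\le1$, the last term and its $y$-derivatives are $O(\delta(1+|s-t|)^{-N})$ for every $N$, by (3.2) and (3.3).

Put

$$\gamma(s,t)=1-T(s)\cdot T(t),\qquad D(s,t)=T(t)\cdot(x(t)-x(s))=t-s-\int_s^t\gamma(v,t)\,dv.$$

Here $\gamma=O(\epsilon^2)$, and $D$ has the sign of $t-s$. Differentiating (3.6) gives $P=Q+\mathcal E\mathcal L$, where

$$QG(t)=\int G(s)\,T(s)\cdot T(t)\,p_{\theta(t)}(D(s,t))\,ds,$$

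$$\mathcal LG(z)=\int G(s)\,T(s)\cdot\nabla p(z-x(s))\,ds,\qquad \mathcal EF(t)=-\int e(z,t)F(z)\,dz .$$

For Lipschitz $G$, integration by parts gives

$$(Q-1)G(t)=-\int G'(s)\,q_{\theta(t)}(D(s,t))\,ds,\qquad \mathcal LG(z)=\int G'(s)p(z-x(s))\,ds. \tag{3.7}$$

Let $b=(P-1)\mathrm{id}$ be the mean backward step. Since $\partial_sD=\gamma-1$ and $\int q_\theta=0$,

$$b=b_0+\mathcal E\lambda,\qquad b_0(t)=-\int\gamma(s,t)\,q_{\theta(t)}(D(s,t))\,ds,\qquad \lambda(z)=\int p(z-x(s))\,ds. \tag{3.8}$$

**Perturbations.** Call a family $f=(f_\sigma)$ of functions on the curve *regular* if $f$ and $\sigma\partial_\sigma f$ are $O(\epsilon)$. The derivative is taken at a fixed point of the undilated curve.

A *perturbation* is a family $\chi(t)=f(t)+\int_0^t\rho$ with $f$ and $\rho$ regular. Write $f\sim g$ if $g-f=(P-1)\chi$ for some perturbation $\chi$. This equivalence relation respects addition, and $f\sim Pf$ for regular $f$.

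The next lemma is stated in the original units. Let $I$ be an interval of length $\Delta$ whose $4\Delta$-neighborhood $W$ lies in an interior subarc of our arc. Positions are read modulo the length of $M$.

**Lemma 2.** *Let $b\sim r$, and put*

$$V_i(s)=a_i\beta(s)-\sigma_i\,r_{\sigma_i}(s/\sigma_i).$$

*Let $[n,m)$ run through a deterministic sequence of disjoint blocks of indices, on which $\sum a_i\le K$ and $\sum\sup_W|V_i|\le\Delta$. Then w.p.1, for all sufficiently late blocks with $S_n\in I$, the points $S_n,\dots,S_m$ lie in $W$, and*

$$\sum_{i=n}^{m-1}\inf_WV_i-o(1)\le S_m-S_n\le\sum_{i=n}^{m-1}\sup_WV_i+o(1). \tag{3.9}$$

*The perturbation may depend on the block, provided its bounds are uniform. It need only be defined for $\sigma\in[\sigma_{m-1},\sigma_n]$.*

**Proof.** By (A3), for large $i$ the full step $\Phi_i:S_i\mapsto S_{i+1}$ on the infinite curve is nondecreasing. Fix $t$ within $2\Delta$ of $I$, and define

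$$Y_m=t,\qquad Y_i=\sup\{s:\Phi_i(s)\le Y_{i+1}\}.$$

This is a Markov chain in reversed time. In dilated units, its transition distribution function is (3.6) evaluated at $x(s)+c_ih_i$. By Taylor's formula, the shift changes the transition density by $O(c_i)$ times a rapidly decreasing function. It changes the mean by $-c_i(\beta+o(1))$.

Let $G_i$ be $\mathrm{id}+\chi_{\sigma_i}$, converted to the original units. It follows that $G_i(Y_i)-G_i(Y_{i+1})$ has conditional mean $-V_i(Y_{i+1})+o(a_i)$ and conditional variance $O(\sigma_i^2)$. Kolmogorov's inequality and the Borel–Cantelli lemma show that the maximum of the martingale part over a block tends to zero w.p.1.

In the original units, $|\chi_\sigma(s)|+|\sigma\partial_\sigma\chi_\sigma(s)|\le K\sigma^\alpha(1+|s|)$. Since $\sigma_i$ is monotone, summation by parts gives

$$\sum_{i=k}^{m-1}\big[G_i(Y_i)-G_i(Y_{i+1})\big]=Y_k-t+O\Big(\sigma_n^\alpha\big(1+\max_{k\le i\le m}|Y_i|\big)\Big).$$

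Backward induction on $k$ now shows that, in late blocks, the path stays in $W$ and

$$\max_{n\le k\le m}\Big|Y_k-t+\sum_{i=k}^{m-1}V_i(Y_{i+1})\Big|\to0. \tag{3.10}$$

Run the forward process from $S_n$ on the infinite curve. For $i<m$, the variable $Y_i$ has a density and is independent of $S_i$, so ties have probability zero. By monotonicity, the forward and backward paths cannot cross.

Apply (3.10) to a finite grid of values of $t$, of small mesh $\eta$. Choose one grid point between $\eta$ and $2\eta$ below $S_n+\sum\inf_WV_i$, and another between $\eta$ and $2\eta$ above $S_n+\sum\sup_WV_i$. Their backward paths enclose $S_n$ at time $n$, and hence enclose the forward path throughout the block. The forward path therefore stays in $W$ and agrees with the one on $M$. Letting $\eta\to0$ gives (3.9). Q.E.D.

## 4. AVERAGING THE PROJECTION ERROR

All the functions from which perturbations are formed in this section are regular, for the following reason. Each is an integral with at least one factor $\gamma$, $e$ or $\Omega$ against rapidly decreasing kernels, and so is $O(\epsilon)$ by (3.1) and (3.3). In the original units, $\sigma$ enters only through normalizing powers and dilations of the kernels. The operator $\sigma\partial_\sigma$ therefore produces integrals of the same form. For example, it replaces $p(z)$ by $-z\cdot\nabla p(z)$, and $q_\theta(u)$ by $up_\theta(u)$.

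Call $F(z)$ *smooth of size $\eta$* if it and each of its derivatives are $O(\eta\,d(z)^{-N})$ for every $N$. The function $\mathcal LG$ is smooth of size $\|G\|_\infty$, and also of size $\|G'\|_\infty$.

Let $F$ be smooth of size $\eta\le K$. Then $\mathcal EF=O(\delta\eta)$ by (3.3). Apply Lemma 1 to

$$F(z)T(v)p_{\theta(v)}(D(t,v))\qquad\text{and}\qquad F(z)\nabla p(z'-x(t)),$$

and to the $z'$-derivatives of the latter. We find that $Q\mathcal EF=O(\delta^2\eta)$, and that $\mathcal L\mathcal EF$ is smooth of size $\delta^2\eta$. Using $f\sim Pf$ first for $\mathcal EF$ and then for $\mathcal E\mathcal L\mathcal EF$, we obtain

$$\mathcal EF\sim Q\mathcal EF+O(\delta^4\eta),\qquad Q\mathcal EF=O(\delta^2\eta). \tag{4.1}$$

**Lemma 3.** *If $B$ and $B'$ are regular and $O(\eta)$, then $B'\sim O(\epsilon\eta)$. If $p$ is rotation invariant, then $B'\sim O(\epsilon^2\eta)$.*

**Proof.** By (4.1),

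$$B'\sim QB'+\mathcal E\mathcal LB'\sim (p'_{\theta(t)}*B)(t)+O(\epsilon^2\eta).$$

Define $k_\theta$ by its Fourier transform,

$$\hat k_\theta(\xi)=-\frac{\xi^2\hat p_\theta(\xi)}{1-\hat p_\theta(\xi)}.$$

The denominator vanishes only at $0$, and to exactly second order. Hence $k_\theta$ is a Schwartz function depending smoothly on $\theta$, and $q_\theta*k_\theta=p'_\theta$.

Take $\chi'(s)=(k_{\theta(s)}*B)(s)$. By (3.7) and (4.1),

$$0\sim(P-1)\chi\sim-(p'_{\theta(t)}*B)(t)+O(\epsilon\eta).$$

The only error larger than $O(\epsilon^2\eta)$ comes from replacing $k_{\theta(s)}$ by $k_{\theta(t)}$. It is absent when $p$ is rotation invariant. Add the two relations. Q.E.D.

Fix $\varphi\in C_c^\infty(R)$ with integral one. Given a base point $v$, let $T_0=T(v)$, let $N_0$ be its rotation through $\pi/2$, and write

$$\vartheta(s)=\theta(s)-\theta(v),\qquad z=x(v)+(y-v)T_0+wN_0 .$$

For rotation invariant $p$, put $\Pi(y,w)=p(y,w)-p_0(y)p_0(w)$. By Maxwell's theorem, a rotation invariant density has independent coordinates exactly when it is Gaussian [13, Section III.4]. Thus $\Pi\equiv0$ for Type IV, and $\Pi\not\equiv0$ for Type III.

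**Lemma 4.**

*(a) Always $b_0=O(\epsilon^2)$. If $p$ is even, then $b_0\sim O(\epsilon^3)$. If $p$ is rotation invariant, then $b_0\sim O(\epsilon^4)$.*

*(b) Always $\mathcal E\lambda\sim O(\epsilon\delta^2)$. If $p$ is rotation invariant, then*

$$\mathcal E\lambda(v)\sim\int\Omega(z)\,\varphi(v-y)\int\vartheta(s)\,\Pi_w(y-s,w)\,ds\,dz+O(\epsilon^3\delta). \tag{4.2}$$

**Proof.** (a) The first claim follows from (3.8). If $p$ is even, then $q_\theta$ is odd, so

$$R(s,t)=\tfrac12\gamma(s,t)\,\big(q_{\theta(s)}+q_{\theta(t)}\big)(t-s)$$

is antisymmetric. Put $B(t)=\iint_{s<t<v}R(s,v)\,ds\,dv$. Then $B'(t)=-\int R(s,t)\,ds$, and both $B$ and $B'$ are $O(\epsilon^2)$. The difference $b_0-B'$ is $O(\epsilon^3)$, and is $O(\epsilon^4)$ if $q_\theta$ does not depend on $\theta$. Apply Lemma 3.

(b) By (4.1), $\mathcal E\lambda(v)\sim-\mathcal I[A_v]+O(\delta^4)$, where

$$A_v(z,t)=\lambda(z)T(v)p_{\theta(v)}(D(t,v)).$$

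Compare this field with $A_v^0(z)=T(v)p(z-x(v))$. By (3.5),

$$-\mathcal I[A^0_v]=\frac d{dv}\int\Omega(z)p(z-x(v))\,dz.$$

Define

$$\Lambda(z,t)=\int(A_s-A^0_s)\,ds,\qquad C_v(z,t)=\int_{-\infty}^v\big[A_s-A_s^0-\varphi(s-t)\Lambda\big]\,ds .$$

The last integrand has size $1$ at $s$, and its integral over the whole line is zero. We may therefore compute $C_v$ on whichever half-line does not contain $\tau(z)$. This shows that $C_v$ has size $1$ at $v$. Hence

$$-\mathcal I[A_v]=B'(v)-\mathcal I[\varphi(v-t)\Lambda],\qquad B(v)=\int\Omega(z)p(z-x(v))\,dz-\mathcal I[C_v], \tag{4.3}$$

with $B,B'=O(\delta^2)$. Lemma 3 disposes of $B'$ within the errors claimed.

Now

$$\Lambda=\lambda(z)\int T(s)\,p_{\theta(s)}(D(t,s))\,ds-\int T(s)\,p(z-x(s))\,ds.$$

This vanishes if $T(s)$, $\theta(s)$ and $D(t,s)$ are replaced by $T_0$, $\theta(v)$ and $s-t$. Thus $\varphi(v-t)\Lambda$ has size $\epsilon$ at $v$, and Lemma 1 proves the first claim.

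For rotation invariant $p$, expand one order further, using $T=T_0+\vartheta N_0+O(\epsilon^2)$. Up to a field of size $\epsilon^2$ at $v$, which contributes $O(\epsilon^2\delta^2)$, the field $\varphi(v-t)\Lambda$ equals

$$N_0\,\varphi(v-t)\Big[\lambda(z)\,(p_0*\vartheta)(t)-\int\vartheta(s)p(z-x(s))\,ds\Big].$$

Since $T(t)\cdot N_0=O(\epsilon)$, a pointwise change of $O(\epsilon^2)$ in the coefficient of $N_0$ changes $\mathcal I$ by $O(\epsilon^3\delta)$, by (3.3). On the support of $e$ we have $t-y=O(\epsilon)$, by (3.2). We may therefore replace $t$ by $y$, and $x(s)$ by $x(v)+(s-v)T_0$. The field becomes

$$-N_0\,\varphi(v-y)\int\vartheta(s)\Pi(y-s,w)\,ds.$$

It no longer depends on $t$. For such fields, (3.5) gives $\mathcal I[A]=\int\Omega\operatorname{div}A$. Substitution in (4.3) proves (4.2). Q.E.D.

**Proof of Theorem 1.** Lemma 4 gives $b\sim O(\sigma^\kappa)$ for each type. For Type III we use $\epsilon^4\le\epsilon\delta^2$, which holds because $\alpha<1/3$. For Type IV we use $\Pi=0$.

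Fix a small $\Delta$ and cover $M$ by finitely many intervals $I$ as in Lemma 2. Divide the indices into consecutive blocks on which $\sum a_i\to\Delta/(2+2\|\beta\|_\infty)$. Under any of our hypotheses, the sum of $\sigma_i^{1+\kappa}$ over a block tends to zero.

Lemma 2 shows that $S_i$ varies by at most $9\Delta$ in a late block, and that

$$\Big|S_m-S_n-\sum_{i=n}^{m-1} a_i\beta(S_i)\Big|\le \sup_{|s-s'|\le9\Delta}|\beta(s)-\beta(s')|\,\sum_{i=n}^{m-1} a_i+o(1).$$

Add these estimates over the boundedly many blocks involved in (2.1). The incomplete blocks at the ends contribute $O(\Delta)$. Letting $\Delta\to0$ proves (2.1).

Suppose that $\beta(s_0)>0$, and choose $\eta$ so that $\beta$ is positive on $[s_0-3\eta,s_0+3\eta]$. By (2.1), a late visit to $[s_0-2\eta,s_0+2\eta]$ is followed by a passage to its right, before any backward displacement of $\eta/2$. So $s_0$ is not a limit point of $\{S_n\}$, and eventually none of its translates by the period is crossed from right to left. The symmetric statement holds where $\beta<0$.

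If $\bar h=-H_x$, then $\beta$ has mean zero. Either it vanishes identically, or it takes both signs. In the latter case $\{S_n\}$ is bounded, and its limit points are zeros of $\beta$. Q.E.D.

## 5. EXAMPLES

This section proves Theorem 2. Throughout, $\alpha<\alpha_*$.

### 5a. The curves

Let $\mathcal B$ be the set of $2\pi$-periodic functions of $C^\alpha$ norm at most $\eta_0$. It is compact in the uniform metric. For small $\eta_0$ and $f\in\mathcal B$, put

$$\theta(s)=s+f(s)+d_1\cos s+d_2\sin s,$$

where $d_1,d_2=O(\eta_0)$ are chosen so that $\int_0^{2\pi}e^{i\theta}ds=0$. The implicit function theorem permits this, because at $f=0$, $d_1=d_2=0$ the linearization in $(d_1,d_2)$ is $i\pi(d_1+id_2)$. The resulting closed curve is $C^1$ close to a circle, and so satisfies (A1).

Let $1/\ell$ be a large integer and put $L=\log(1/\ell)$. Below we choose $2\pi$-periodic corrugations $\zeta_\ell$ whose $C^\alpha$ norms tend to zero. Let $\mathcal U_\ell$ be the set of $f\in\mathcal B$ such that

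$$\|f-f_0-\zeta_\ell\|_\infty<\ell$$

for some $f_0$ with Lipschitz constant at most $L$.

Each $\mathcal U_\ell$ is open. Each union $\bigcup_{\ell<\ell_0}\mathcal U_\ell$ is dense, because the smooth functions of norm less than $\eta_0$ are dense. By Baire's theorem, a residual set of $f$ lies in infinitely many $\mathcal U_\ell$. Any such $f$ will serve. Fix one, and consider only those $\ell$ for which $f\in\mathcal U_\ell$.

In the original units, $\theta=\bar\theta+\zeta_\ell+O(\ell)$, where $\bar\theta$ has Lipschitz constant $O(L)$ and $|\bar\theta(s)-s|\le K\eta_0$. Let $\sigma=k\ell$, with $k$ in a compact subset of $(0,\infty)$. In dilated units, for $v$ in an interior subarc,

$$\theta(s)=\bar\theta(v)+\zeta_\ell(\sigma s)+O\big(\sigma L(1+|s-v|)\big). \tag{5.1}$$

Put $\nu=\ell^\alpha/L$. Note that $\delta/\epsilon$ is a positive power of $\sigma$, and so is smaller than every power of $1/L$.

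### 5b. One corrugation: Types I, II and IV

Take $\zeta_\ell(s)=\nu g_0(s/\ell)$, where $g_0$ is a trigonometric polynomial of mean zero. Put $g(t)=g_0(kt)$, and let $j=2,3,4$ for the three types. We show that

$$b\sim-\nu^j\big(J(k,\bar\theta)+o(1)\big), \tag{5.2}$$

uniformly on interior subarcs, where $J$ is continuous and not identically zero. By Lemma 4, $\mathcal E\lambda\sim o(\nu^j)$, so only $b_0$ matters.

Write $\langle\cdot\rangle$ for the mean over a period. For a fixed angle $\theta$, let $\mathcal P$ be convolution with $p_\theta$, and let $\mathcal A=1-\mathcal P$. Then $q_\theta*f'=\mathcal Af$ and $q_\theta*1=0$. The operator $\mathcal A$ is invertible on trigonometric polynomials of mean zero.

Let $\rho(s)$ be $\nu^2$ times a trigonometric polynomial in $ks$ whose coefficients are smooth functions of $(k,\bar\theta(s))$. It is regular, since $\sigma\partial_\sigma$ acts only on the coefficients. By (3.7) and (4.1),

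$$b_0(t)\sim-\int\big(\gamma(s,t)+\rho(s)\big)\,q_{\theta(t)}(D(s,t))\,ds+o(\nu^4). \tag{5.3}$$

Freezing $\bar\theta$ and dropping the error in (5.1) costs $O(\sigma L)=o(\nu^j)$, since $j\alpha<1$.

In each case below, the leading term of the integral is $\nu^j$ times a trigonometric polynomial. A further correction to $\rho$, of order $\nu^j$ and obtained by inverting $\mathcal A$, removes its nonconstant part with error $o(\nu^j)$. So $J$ is its mean. We use the expansion

$$\gamma=\nu^2\gamma_2-\tfrac16\nu^4\gamma_2^2+O(\nu^6),\qquad \gamma_2(s,t)=\tfrac12\big(g(s)-g(t)\big)^2.$$

**Type I.** Take $g_0(t)=\cos t$ and $\rho=0$. Then

$$J=\frac12\int(1-\cos ku)\,q_\theta(u)\,du=-\frac1{2k}\int p_\theta(u)\sin ku\,du .$$

Since $p$ is not even, this is nonzero for some $(k,\theta)$.

**The first correction for even noise.** If $p$ is even, $\mathcal A$ is self-adjoint. Define periodic functions $\Gamma,Z,B$ of mean zero by

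$$\Gamma'=g,\qquad Z'=\tfrac12\big(g^2-\langle g^2\rangle\big),\qquad \mathcal AB=g\,\mathcal A\Gamma.$$

The last equation is solvable because $\langle\Gamma'\mathcal A\Gamma\rangle=0$. Take $\rho=\nu^2(B'-Z')$, and put $g_2=\frac12(g^2+\langle g^2\rangle)$. The coefficient of $\nu^2$ in $\gamma+\rho$ is

$$\gamma_*(s,t)=B'(s)-g(s)g(t)+g_2(t). \tag{5.4}$$

Since $\int\gamma_*(s,t)q_\theta(t-s)\,ds=\mathcal AB-g\mathcal A\Gamma=0$, the second order term in (5.3) disappears.

**Type II.** Let a dot denote $\partial_\theta$. The kernel in (5.3) is $q(t-s)+\nu g(t)\dot q(t-s)+O(\nu^2)$. Hence

$$J=\langle g\dot{\mathcal A}B\rangle-\langle g^2\dot{\mathcal A}\Gamma\rangle
=\big\langle(\dot{\mathcal A}\mathcal A^{-1}g)\,g\,\mathcal A\Gamma\big\rangle-\langle g^2\dot{\mathcal A}\Gamma\rangle .$$

Take $g_0(t)=\cos t+\sin2t$, and put $A_i=1-\hat p_\theta(ik)>0$ for $i=1,2$. The only nonzero means that occur are $\langle\cos t\,\sin2t\,\sin t\rangle=\langle\cos^2t\,\cos2t\rangle=\frac14$. They give

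$$J=\frac{2A_1+A_2}{8k}\Big(\frac{\dot A_2}{A_2}-\frac{\dot A_1}{A_1}\Big).$$

If $J$ vanished identically, then $\partial_\theta\log(1-\hat p_\theta(k))$ would be unchanged on doubling $k$. This expression tends to zero as $k\to\infty$, so it would vanish, and $p$ would be rotation invariant. Thus $J\not\equiv0$.

**Type IV.** A change of variance only rescales $k$ and $J$, so let $p_0$ be standard normal. The kernel in (5.3) is $q(t-s)+\nu^2p_0(t-s)U(s,t)+O(\nu^4)$, where

$$U(s,t)=\int_s^t\gamma_2(v,t)\,dv=Z(t)-Z(s)-g(t)\big(\Gamma(t)-\Gamma(s)\big)+g_2(t)(t-s).$$

The term in $\gamma_2^2$ contributes mean zero, because it is symmetric and $q$ is odd. Therefore

$$J=\Big\langle\int\gamma_*(s,t)\,U(s,t)\,p_0(t-s)\,ds\Big\rangle.$$

Put $C=\Gamma\,\mathcal Pg-\mathcal P(g\Gamma)$. Using $up_0(u)=-p_0'(u)$ and the self-adjointness of $\mathcal P$, the three terms of (5.4) contribute, in order,

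$$\big\langle B'\big(C-\mathcal AZ+\mathcal P(gg')\big)\big\rangle,\qquad
\langle g^2C\rangle+\tfrac12\langle g^3\mathcal Pg'\rangle,\qquad
\langle g_2\,\mathcal A(Z-B)\rangle=\langle B'\mathcal AZ\rangle .$$

Thus

$$J=\langle(B'+g^2)C\rangle+\langle B'\,\mathcal P(gg')\rangle+\tfrac12\langle g^3\mathcal Pg'\rangle.$$

Take $g_0(t)=\cos t+\sin3t$. The functions $g\Gamma$ and $gg'$ contain only the frequencies $2k,4k,6k$. As $k\to\infty$, we therefore have

$$B'=O(1),\qquad C=O(k^{-1}e^{-k^2/2}),\qquad \mathcal P(gg')=O(ke^{-2k^2}).$$

Since $\langle g_0^3\sin t\rangle=3/8$,

$$J=-\tfrac3{16}\,k\,e^{-k^2/2}\,(1+o(1)).$$

So $J\neq0$ for a sufficiently large fixed $k$. It does not depend on $\theta$.

### 5c. Two corrugations: Type III

Here the drift comes from (4.2). A fine corrugation creates competing local minima of the distance, and its amplitude is modulated in phase with a coarse one.

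Let $1/\mu$ be an integer with $\mu L\,\ell^{-\alpha/(1-\alpha)}\to1$. Put $g_0(t)=\sin t+\frac12\sin2t$ and

$$\zeta_\ell(s)=\nu\cos(s/\ell)+\mu\,\Theta(s/\ell)\,g_0\big(s/(\mu\ell)\big),$$

where the smooth $2\pi$-periodic function $\Theta$ will be chosen below. The second term has Hölder seminorm $O(\mu^{1-\alpha}\ell^{-\alpha})$, which tends to zero.

Since $\alpha<1/3$, both $\epsilon^4$ and $\epsilon^3\delta$ are $o(\nu\mu^2)$. By Lemma 4, we need only evaluate the integral in (4.2). By (3.3), the region $|w|>L$ contributes $o(\nu\mu^2)$, so suppose that $|w|\le L$.

Put $\Pi^*(k,w)=\int\Pi_w(y,w)\cos ky\,dy$, an odd Schwartz function of $w$. Since $\int\Pi(y,w)\,dy=0$ and $\mu+\sigma L=o(\nu)$, (5.1) gives

$$\int\vartheta(s)\Pi_w(y-s,w)\,ds=\nu\big(\Pi^*(k,w)\cos ky+o(1)\big), \tag{5.5}$$

with an error that decreases rapidly in $w$.

Next, $u_z(t)=t-y-w\vartheta(t)+O(\epsilon^2)$. Its zeros satisfy $t-y=O(\epsilon)$, up to powers of $L$. The ratio $(\epsilon^2+\sigma L)/\mu$ is bounded by a positive power of $\sigma$. In that range of $t$, therefore,

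$$u_z(t)=t-y^*-\mu\,w\,\Theta(ky)\,g_0(kt/\mu)+O(\mu\sigma^{c_0}) \tag{5.6}$$

for some $c_0>0$, where $y^*=y+w\big(\nu\cos ky-\zeta_\ell(\sigma v)\big)$.

Let $\omega(y,\xi)$ be the right side of (3.4) for the function $u(t)=t-y-\xi g_0(t)$. It is continuous and $2\pi$-periodic in $y$, and $0\le\omega\le K\xi^2$. Let $\bar\omega(\xi)$ be its mean in $y$.

The right side of (3.4) is Lipschitz in the uniform norm of $u$, with constant $2(t_+-t_-)$. Rescaling (5.6) thus gives

$$\Omega(z)=(\mu/k)^2\Big(\omega\big(ky^*/\mu,\ kw\Theta(ky)\big)+o(1)\Big).$$

For fixed $w$, $dy^*/dy\to1$ uniformly, so integration in $y$ averages the first argument of $\omega$. With (5.5) and dominated convergence in $w$, we obtain

$$b(v)\sim\frac{\nu\mu^2}{k^2}\Big(\int\varphi(v-y)\,\cos(ky)\,R\big(k,k\Theta(ky)\big)\,dy+o(1)\Big), \tag{5.7}$$

uniformly in $v$ and $k$, where

$$R(k,\xi)=\int\bar\omega(\xi w)\,\Pi^*(k,w)\,dw .$$

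We claim that $R\not\equiv0$. The value $\omega(y,\xi)$ is positive exactly when $u$ takes a positive value before a negative one. So $\bar\omega(\xi)>0$ exactly when $t-\xi g_0(t)$ is not monotone. The range of $g_0'$ is $[-9/8,2]$, and hence this happens exactly for $\xi>1/2$ or $\xi<-8/9$. It follows that

$$\omega_1(\xi)=\bar\omega(\xi)-\bar\omega(-\xi)$$

vanishes near zero, is $O(\xi^2)$, and is positive on $(1/2,8/9)$.

Since $\Pi\not\equiv0$ and $\Pi$ is even in $y$, there is $k_0>0$ with $\Pi^*(k_0,\cdot)\not\equiv0$. For $\operatorname{Re}s>2$, Fubini's theorem gives

$$\int_0^\infty R(k_0,\xi)\,\xi^{-s-1}d\xi=\int_0^\infty\omega_1(\xi)\,\xi^{-s-1}d\xi\ \int_0^\infty\Pi^*(k_0,w)\,w^s\,dw .$$

Both factors are analytic in $s$. Neither is identically zero, by uniqueness of the Mellin transform. So $R(k_0,\xi_0)\ne0$ for some $\xi_0$, while $R(k_0,0)=0$.

Choose $\Theta$ to approximate, boundedly and in measure, the function equal to $\xi_0/k_0$ where $\cos t>0$ and to zero elsewhere. Then $\cos t\;R(k,k\Theta(t))$ has nonzero mean for $k$ near $k_0$. Finally, take $\varphi$ to be a sufficiently wide dilation of a fixed bump function. The integral in (5.7) is then close to this mean for all $v$. In particular, it has one sign and is bounded away from zero.

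### 5d. Completion of the proof of Theorem 2

For Types III and IV, call the whole curve *active*, and let $H$ be any nonzero linear function.

For Types I and II, note that $|J(k,\theta+\pi)|=|J(k,\theta)|$. Choose $k_0$, $\theta_*$ and a small $\eta_1$ so that $J\neq0$ for $k$ near $k_0$ and $|\theta-\theta_*|\le3\eta_1$ modulo $\pi$. Call the two arcs $|s-\theta_*|\le\eta_1$ modulo $\pi$ *active*. Let $H$ be a nonzero linear function with gradient orthogonal to $(\cos\theta_*,\sin\theta_*)$. If $\eta_0$ was chosen small enough, $KT$ lies in the interior of the active arcs. Also, $J(k,\bar\theta)$ is bounded away from zero on a neighborhood of them.

In all four cases we now have an interval $[k_1,k_2]$, with $0<k_1<k_2$, such that $b\sim r$ for $\sigma/\ell\in[k_1,k_2]$, where $r$ has one sign near each active arc and

$$r_\ell/K\le|r|\le Kr_\ell .$$

Here $r_\ell$ is $\nu^j$ or $\nu\mu^2$, so that $r_\ell\ge\ell^\kappa L^{-4}/K$.

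Consider the epochs $\{i:k_1\ell\le\sigma_i\le k_2\ell\}$, along a subsequence of $\ell$ for which they are disjoint. The number of indices in an epoch is of order $\ell^{-1/(a-c)}$, and within it $a_i$ is of order $\ell^{a/(a-c)}$. By (2.2),

$$a_i=o(\sigma_ir_\ell),\qquad \sum_{i\text{ in the epoch}}\sigma_ir_\ell\to\infty .$$

Fix a small $\Delta$ and cover the active arcs by finitely many intervals $I$ as in Lemma 2. Apart from a remainder, each epoch can be divided into consecutive blocks on which, for each of these intervals,

$$\Delta/K\le\sum\inf_W|V_i|\le\sum\sup_W|V_i|\le\Delta.$$

The number of blocks per epoch tends to infinity. By Lemma 2, w.p.1 every late block that starts in an active arc moves the iterate by at least $\Delta/2K$, in a direction determined by that arc.

For Types I and II, the iterate therefore cannot remain in one active arc throughout a late epoch. Its steps tend to zero, so it is outside both arcs infinitely often. This gives $\limsup\operatorname{dist}(X_n,KT)>0$.

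For Types III and IV, the number of complete turns made during an epoch tends to infinity, for any $h_n$ satisfying (A3). Every point of $M$ is thus a limit point. For our linear $H$, the set $KT$ is a proper closed subset of $M$, which gives the remaining assertion. Q.E.D.
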